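# Sequential Attention with the Softmax: Exact Equivalences and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Attention selects features one at a time by training a softmax mask over the candidates. Existing guarantees identify it with Orthogonal Matching Pursuit (OMP), but only after removing the softmax normalization, assuming a convex loss, and tuning the weight decay $\lambda$ to a critical value in every round. We prove the equivalence without these three restrictions. With $d$ features and one fixed $\lambda$, all but $O(1/(\lambda\log^2 d))$ of the first $d/2$ rounds are OMP steps up to relative error $O(1/(\lambda d))$. This holds for smooth nonconvex losses, and training only needs to reach stationary points. The bound on exceptional rounds is optimal, including its leading constant. We also show that if the attention logits are not decayed, then near-optimal training implements a ridge-penalized greedy forward selection exactly, once $\lambda$ exceeds the smoothness constant. This threshold is optimal as well.

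## 1 Introduction

In feature selection, we choose a few of the $d$ inputs of a model so that the model trained on them has small loss. Greedy forward selection does this by training one model per candidate in every round. Yasuda et al. (2023) proposed *Sequential Attention*, which trains a single model per round. It scales the candidates by a trainable softmax mask and keeps the one with the most attention.

Their main theorem concerns a simplified algorithm, *regularized linear Sequential Attention*, in which the softmax is replaced by the identity map. For least squares, they show that this variant is equivalent to OMP (Pati et al., 1993). They leave open both the extension to other models and the role of the softmax. Axiotis and Yasuda (2023) extended the theorem to strictly convex losses, again without the softmax, and asked whether convexity is needed. This work analyzes the softmax itself, for nonconvex models.

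**Sequential Attention.** Write the model weights as $\beta=(\beta_0,\beta_1,\dots,\beta_d)$. The vector $\beta_j$ holds the weights that multiply feature $j\in[d]$, and $\beta_0$ holds all other parameters. Scaling feature $j$ is then the same as scaling $\beta_j$. Let $\ell(\beta)$ be the loss, $S$ the selected set, and $\overline S=[d]\setminus S$. For logits $w\in\mathbb R^{\overline S}$ and $s=\operatorname{softmax}(w)$, the objective is

$$F_S(\theta,w)=\ell(\beta)+\frac\lambda2\Big(\|w\|^2+\sum_{j\in\overline S}\|\theta_j\|^2\Big),\qquad \beta_j=\begin{cases}s_j\theta_j&j\in\overline S,\\ \theta_j&\text{otherwise.}\end{cases}\tag{1}$$

Yasuda et al. (2023, Section 3.1) write down this objective for least squares, but prove no selection guarantee for it. Some regularization is needed in any statement about minimizers, since for $\lambda=0$ the weights $\theta$ can undo every mask.

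> **Algorithm 1: Regularized softmax Sequential Attention.**
> Start from $S=\varnothing$, $w=0$, and weights $\theta=\beta^{\rm init}$ that use no features. For $t=0,\dots,T-1$:
>
> 1. Train to a stationary point $(\theta,w)$ of $F_S$ whose value is at most the starting value.
> 2. Add to $S$ an index $i$ that maximizes $w_i$.
> 3. Form the next starting point: delete $w_i$, multiply each remaining unselected $\theta_j$ by $1-s_i$, and set $\theta_i=\beta_i-\nabla_i\ell(\beta)/L$.

Here $L$ is the smoothness constant of Section 2. Step 3 carries the trained model over and takes one gradient step on the new feature. A global minimizer is always allowed in step 1, so our results include the version that minimizes (1) exactly. In that version step 3 plays no role.

**Theoretical guarantees.** As in the earlier work, "equivalent" means that every selection is one the other algorithm may make, with ties broken in some way.

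**Theorem 1.1.** *For every continuously differentiable loss with bounded sublevel sets, convex or not, and every sufficiently large $\lambda$, regularized softmax Sequential Attention is equivalent to OMP.*

The linear variant fails this statement for every $\lambda$, even under the Polyak–Łojasiewicz condition (Proposition 3.3). Our next result quantifies the equivalence and covers small $\lambda$. We state it here for least squares with unit columns and unit response. Theorem 3.5 covers all smooth losses.

**Theorem 1.2.** *Let $\lambda\ge20/d$, and define $\omega$ by $\omega e^\omega=\lceil d/2\rceil\sqrt\lambda$. Among the first $\lfloor d/2\rfloor$ rounds, all but at most*

$$N=\frac1{\lambda\omega^2}=O\Big(\frac1{\lambda\log^2d}\Big)$$

*select a feature whose correlation with the residual is at least $1-6/(\lambda d)$ times the largest. For fixed $\varepsilon>0$ and large $d$, there are instances where $\lfloor(1-\varepsilon)N\rfloor$ rounds achieve at most $\varepsilon$ times the largest.*

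In particular, exceptional rounds disappear at the sharp threshold $\lambda=(1+o(1))/\ln^2d$.

**Attention and marginal gains.** Yasuda et al. (2023) suggest, on experimental evidence, that attention tracks marginal gains in more complex models. We prove an exact form of this.

**Theorem 1.3.** *Remove $\|w\|^2$ from (1). For every $L$-smooth loss and $\lambda>L$, all sufficiently accurate minimizers make a choice of greedy forward selection with ridge penalty $\lambda$ on the candidate. For every $0<\lambda<L$, this fails on a least squares instance.*

Raising the mask to the $r$-th power lowers the threshold to exactly $L/(2^{2r-1}-1)$, so the ridge penalty can be made arbitrarily small.

**The role of normalization.** In the linear variant, a large $\lambda$ switches off every candidate, so $\lambda$ must be lowered until one enters. For a nonconvex loss, that candidate may enter with a large jump. The softmax keeps the total attention equal to one. When this attention is spread out, the candidates together change the model very little, and each logit records its candidate's gradient. Concentrating the attention is expensive, which limits how often it happens.

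### 1.1 Related work

The closest results are those of Yasuda et al. (2023) and Axiotis and Yasuda (2023). Both use the identity of Hoff (2017) to reduce the linear mask to Sequential LASSO (Luo and Chen, 2014), and both take $\lambda$ just below a value that changes each round. Yasuda et al. (2024) study unnormalized exponential masks with strictly convex losses. They show that a class of nonconvex penalties has the same global minimizer as the group LASSO when that minimizer is unique and 1-sparse. None of these results covers the normalized softmax.

Kolb et al. (2023, 2025) relate Hadamard overparameterization to sparse penalties in general networks. Kumar and Haupt (2025) connect a different greedy training method to OMP for diagonal linear networks.

The guarantees of OMP that we transfer come from Shalev-Shwartz et al. (2010), Das and Kempe (2011) and Elenberg et al. (2018). Replacing convexity by a Polyak–Łojasiewicz condition in such arguments follows Karimi et al. (2016), and approximate selection rules are studied by Temlyakov (2000). We do not improve the guarantees of OMP itself. See Lin et al. (2026) for a conditional barrier to a better power of the condition number. The rounding in Section 4 is a one-sample use of Maurey's empirical method (Pisier, 1981).

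## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\beta\|_1=\sum_{j=0}^d\|\beta_j\|$. Define

$$E_S=\{\beta:\beta_j=0\text{ for }j\in\overline S\},\qquad \ell^*(S)=\inf_{E_S}\ell,\qquad \mathrm{OPT}_k=\min_{|S|\le k}\ell^*(S).$$

The loss is always continuously differentiable and bounded below. Fix $\beta^{\rm init}\in E_\varnothing$, put $\ell_0=\ell(\beta^{\rm init})$, and let $\Delta>0$ be an upper bound on $\ell_0-\inf\ell$.

**Smoothness.** We call $\ell$ *$L$-smooth* if some open ball $B=\{\|\beta\|_1<\rho\}$, with $\rho\le\infty$, contains $\{\ell\le\ell_0\}$ and satisfies

$$\max_{0\le j\le d}\|\nabla_j\ell(\beta)-\nabla_j\ell(\beta')\|\le L\|\beta-\beta'\|_1\qquad(\beta,\beta'\in B).$$

Whenever we assume convexity, we take $\rho=\infty$. Integrating along a segment gives

$$|\ell(\beta')-\ell(\beta)-\langle\nabla\ell(\beta),\beta'-\beta\rangle|\le\tfrac L2\|\beta'-\beta\|_1^2\qquad(\beta,\beta'\in B).\tag{2}$$

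Suppose $\ell(\beta)\le\ell_0$. A gradient step of size at most $1/L$ on one block stays in $B$, since (2) would give $\ell\le\ell_0$ at a first exit point. The step of size $1/L$ on block $j$ therefore lowers the loss by at least $\|\nabla_j\ell(\beta)\|^2/(2L)$. In particular,

$$\|\nabla_j\ell(\beta)\|\le\sqrt{2L\Delta}.\tag{3}$$

Every $C^2$ loss with bounded sublevel sets is $L$-smooth for some $L$. An example is a network of any depth with smooth activations, a smooth nonnegative training loss, and a ridge term in $\beta$.

By *least squares* we mean $\ell(\beta)=\frac12\|X\beta-y\|^2$, with unit columns $X_j$, unit $y$, and $\beta^{\rm init}=0$. Here $L=1$ and $\Delta=1/2$. The *correlation* of feature $j$ is $|\langle X_j,P_S^\perp y\rangle|$, where $P_S^\perp$ projects away from the selected columns.

**Feature selection algorithms.** OMP fits a point $z\in E_S$ and adds an index $i\in\overline S$ that maximizes $\|\nabla_i\ell(z)\|$. The fit is a minimizer of $\ell$ on $E_S$ or, under local training, a stationary point on $E_S$. *Forward selection with ridge penalty $\lambda$* adds an index that minimizes

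$$v_i=\inf_{\beta\in E_{S\cup\{i\}}}\ \ell(\beta)+\tfrac\lambda2\|\beta_i\|^2.$$

For approximation guarantees only, we assume that all $|S|<T$ and $z\in E_S$ satisfy

$$2\mu\,(\ell(z)-\mathrm{OPT}_k)\le\sum_{j\in S\cup\{0\}}\|\nabla_j\ell(z)\|^2+k\max_{j\in\overline S}\|\nabla_j\ell(z)\|^2.\tag{4}$$

This sparse Polyak–Łojasiewicz condition does not require convexity. It follows from $\mu$-strong convexity on every $E_U$ with $|U|\le k+T$, by minimizing the quadratic lower bound at $z$.

## 3 Equivalence for smooth losses: OMP and Sequential Attention

### 3.1 Stationary points of softmax attention

At a stationary point of $F_S$, write

$$g=\nabla\ell(\beta),\quad\gamma=\max_{j\in\overline S}\|g_j\|,\quad W=\max_jw_j,\quad a_j=\|\theta_j\|^2,\quad A=\sum_{j\in\overline S}a_j.$$

Differentiating in $\theta$ gives $g_j=0$ for $j\in S\cup\{0\}$, and $s_jg_j=-\lambda\theta_j$ for $j\in\overline S$. The derivative in $w_j$ is

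$$\lambda w_j+s_j\langle g_j,\theta_j\rangle-s_j\sum_{i\in\overline S}s_i\langle g_i,\theta_i\rangle.$$

Since $s_j\langle g_j,\theta_j\rangle=-\lambda a_j$, we obtain

$$a_j=\frac{s_j^2\|g_j\|^2}{\lambda^2},\qquad w_j=a_j-As_j,\qquad\sum_{j\in\overline S}w_j=0.\tag{5}$$

These equations have only two kinds of solutions.

**Lemma 3.1 (Dichotomy).** *Let $M=|\overline S|$ and suppose $\gamma\le\lambda M/3$. Then the stationary point is of one of the following types.*

- *Diffuse: $W<1/4$, every $s_j\le4/(3M)$, and $w_i>w_j$ if and only if $\|g_i\|>\|g_j\|$.*
- *Concentrated: $W>1$, and $\|g_i\|e^W\ge\lambda M$ whenever $w_i=W$.*

*Proof.* The logits sum to zero, so $Z=\sum_je^{w_j}\ge M$. If $w_i=W$, then (5) gives

$$W\le a_i\le\frac{e^{2W}\|g_i\|^2}{\lambda^2M^2}\le\frac{e^{2W}}9.$$

The unimodal function $xe^{-2x}$ exceeds $1/9$ at both $1/4$ and $1$. Hence $W\notin[1/4,1]$. If $W>1$, the same display gives $\|g_i\|e^W\ge\lambda M$.

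If $W<1/4$, then $s_j\le e^{1/4}/M\le4/(3M)$ and $A\le Me^{1/2}/9$. By (5), $\|g_j\|^2=\lambda^2h(w_j)$ for the single function

$$h(x)=Z^2e^{-2x}\big(x+Ae^x/Z\big).$$

For $x\le1/4$ we have $Ae^x/Z\le e^{3/4}/9<1/2$, and therefore

$$h'(x)=Z^2e^{-2x}\big(1-2x-Ae^x/Z\big)>0.$$

So the logits and the gradient norms are ordered in the same way. ∎

We can now prove the formal version of Theorem 1.1.

**Theorem 3.2.** *Suppose $\ell$ has bounded sublevel sets. There is $\lambda_0$ such that the following holds for all $\lambda\ge\lambda_0$ and $S\subsetneq[d]$. If $i$ has the largest logit at a stationary point with $F_S\le\ell_0$, then $i$ maximizes $\|\nabla_i\ell(z)\|$ over $\overline S$ for some stationary point $z$ of $\ell$ on $E_S$. If the first point minimizes $F_S$, then $z$ can be chosen to minimize $\ell$ on $E_S$.*

*Proof.* There are finitely many pairs $(S,i)$. For each assertion, it therefore suffices to treat a pair that occurs along a sequence $\lambda\to\infty$.

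The weights $\beta$ stay in the compact set $\{\ell\le\ell_0\}$. So $\gamma$ is bounded, and we may assume $\beta\to z$. Since $\|w\|^2+A\le2\Delta/\lambda$, we have $w\to0$ and $z\in E_S$. By Lemma 3.1 the points are eventually diffuse, so $\|g_i\|=\gamma$. This equality, and $g_j=0$ on $S\cup\{0\}$, pass to the limit.

For global minimizers we also have $\ell(\beta)\le F_S\le\ell^*(S)$, so $\ell(z)=\ell^*(S)$. ∎

The linear variant minimizes $\ell(w\circ\theta)+\frac\lambda2(\|w\|^2+\|\theta\|^2)$ in its first round. It has no such theorem.

**Proposition 3.3.** *There is a smooth loss on two features, with bounded sublevel sets and $\|\nabla\ell\|^2\ge\frac2{25}(\ell-\min\ell)$, on which OMP selects feature 2. For every $\lambda>0$, each nonzero minimizer of the linear variant has $|w_1|>|w_2|$.*

The proof is in Appendix A.1. Thus the equivalence of Axiotis and Yasuda (2023) does not extend to Polyak–Łojasiewicz losses for their algorithm, while it does for the softmax.

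### 3.2 A fixed weight decay

**Definition 3.4.** Selecting $i\in\overline S$ is a *$\delta$-OMP step at $z\in E_S$* if, for some $\gamma\ge0$,

$$\max_{j\in S\cup\{0\}}\|\nabla_j\ell(z)\|\le\delta\gamma,\qquad\max_{j\in\overline S}\|\nabla_j\ell(z)\|\le(1+\delta)\gamma,\qquad\|\nabla_i\ell(z)\|\ge(1-\delta)\gamma.$$

**Theorem 3.5.** *Let $\ell$ be $L$-smooth, and run Algorithm 1 for $T<d$ rounds. Put $m=d-T$ and assume $\lambda m\ge\max\{10L,3\sqrt{2L\Delta}\}$. Define*

$$\delta=\frac{4L}{3\lambda m},\qquad\omega e^\omega=m\sqrt{\lambda/L},\qquad N=\frac{2\Delta}{\lambda\omega^2}.$$

*At most $N$ rounds are concentrated. Every other round is a $\delta$-OMP step at the trained model with its unselected features set to zero. If $\ell$ is convex, it is also a $\delta$-OMP step at every minimizer of $\ell$ on $E_S$.*

*Proof.* Let $V_t$ be the value reached in round $t$, and let $V_T$ be the value after the last step 3. Deleting $w_i$ divides each remaining $s_j$ by $1-s_i$. So step 3 changes $\beta$ only by the gradient step on block $i$. It also removes the penalty on $w_i$ and increases no other penalty. By induction, $V_t\le\ell_0$ and

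$$V_{t+1}\le V_t-\frac\lambda2W^2-\frac{\|g_i\|^2}{2L}.\tag{6}$$

By (3), Lemma 3.1 applies in every round.

*Concentrated rounds.* Put $x=\|g_i\|/\sqrt{\lambda L}$. The lemma gives $xe^W\ge\omega e^\omega$, so $\max\{x,W\}\ge\omega$. By (6), the value falls by at least $\frac\lambda2(W^2+x^2)\ge\lambda\omega^2/2$. It can fall by at most $\Delta$ in total, so there are at most $N$ such rounds.

*Diffuse rounds.* Here $\|g_i\|=\gamma$, and

$$b:=\sum_{j\in\overline S}\|\beta_j\|=\frac1\lambda\sum_{j\in\overline S}s_j^2\|g_j\|\le\frac{4\gamma}{3\lambda m}=\frac{\delta\gamma}L.\tag{7}$$

It suffices to show that $D=g-\nabla\ell(z)$ satisfies $\max_j\|D_j\|\le Lb$. When $z$ is obtained by zeroing the unselected blocks, this is smoothness.

Now let $\ell$ be convex and let $z$ minimize it on $E_S$. We use the standard co-coercivity argument. The function $\ell-\langle\nabla\ell(z),\cdot\rangle$ has a global minimum at $z$. A gradient step on its $j$-th block from $\beta$ shows that

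$$\ell(\beta)-\ell(z)-\langle\nabla\ell(z),\beta-z\rangle\ge\|D_j\|^2/(2L).$$

Exchange $\beta$ and $z$ and add the two inequalities. Since $D$ vanishes on $S\cup\{0\}$,

$$\|D_j\|^2/L\le\langle D,\beta-z\rangle\le b\max_{j'}\|D_{j'}\|.$$

Maximizing over $j$ completes the proof. ∎

Since $(1-\delta)/(1+\delta)\ge1-2\delta$ and $\omega e^\omega\ge\sqrt{10m}$, this gives the upper bound in Theorem 1.2.

**Remark 3.6.** If $N<1$, the proof shows that every stationary point with $|S|<T$ and $F_S\le\ell_0$ is diffuse, however it was reached. For least squares, the selection is then exactly that of OMP whenever every nonmaximal correlation is below $1-3/(\lambda m)$ times the maximum. In particular, Theorem 1.1 also holds for rank-deficient least squares.

The approximation guarantee of OMP now transfers. We defer the proof to Appendix A.2.

**Corollary 3.7.** *Under the hypotheses of Theorem 3.5 and condition (4), the output $S_T$ satisfies*

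$$\ell^*(S_T)-\mathrm{OPT}_k\le\exp\Big(-(1-7\delta)\,\frac\mu L\cdot\frac{T-\lfloor N\rfloor}{k+T\delta^2}\Big)(\ell_0-\mathrm{OPT}_k).$$

*For convex $\ell$, the term $T\delta^2$ may be omitted.*

### 3.3 Optimality of the bound

**Theorem 3.8.** *Fix $\varepsilon\in(0,1)$. Let $d$ be sufficiently large in terms of $\varepsilon$, and put $T=\lfloor d/2\rfloor$. For every $\lambda\ge10/m$, there is a least squares instance with the following property. If every round minimizes (1), then at least $\lfloor(1-\varepsilon)N\rfloor$ rounds select a feature whose correlation is at most $\varepsilon$ times the largest one, which is positive.*

The instance, given in Appendix A.3, has features with small correlation whose marginal gain slightly exceeds the cost of concentrating attention. This completes Theorem 1.2. At $N=1$ we have $\omega^2e^\omega=m$, which gives the threshold $\lambda=(1+o(1))/\ln^2d$.

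## 4 Equivalence for smooth losses: forward selection and Sequential Attention

We now leave the logits unregularized. For an integer $r\ge1$ and a probability vector $s$ on $\overline S$, let

$$H_S(\theta,s)=\ell(\beta)+\frac\lambda2\sum_{j\in\overline S}\|\theta_j\|^2,\qquad\beta_j=\begin{cases}s_j^r\theta_j&j\in\overline S,\\ \theta_j&\text{otherwise.}\end{cases}$$

The case $r=1$ covers the softmax, whose range is dense in the simplex. It also covers the $\ell_1$-normalized and $\ell_2$-normalized masks tested by Yasuda et al. (2023).

**Theorem 4.1.** *Let $\ell$ be $L$-smooth, $S\subsetneq[d]$, and*

$$\lambda>\lambda_r:=\frac L{2^{2r-1}-1}.$$

*Then $\inf H_S=v^*:=\min_{i\in\overline S}v_i$. Moreover, there is $\eta>0$ such that whenever $H_S(\theta,s)\le v^*+\eta$, every index $i$ with the largest attention has $v_i=v^*$.*

We round the candidates' weights to one random feature. The next inequality shows that the penalty saved pays for the variance of the rounding.

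**Lemma 4.2.** *For every probability vector $p$ and integer $\nu\ge3$,*

$$\Big(\sum_ip_i^{2/\nu}\Big)^\nu\ge1+(2^\nu-4)\sum_ip_i(1-p_i)^2.$$

*Proof.* Expand the power, and group the terms by the set of indices they use.

- A single index $i$ contributes $p_i^2$.
- A pair $\{i,j\}$ contributes $2^\nu-2$ terms, with geometric mean $p_ip_j$.
- A triple $\{i,j,k\}$ contributes $3^\nu-3\cdot2^\nu+3\ge2^\nu-4$ terms. Their geometric mean is $(p_ip_jp_k)^{2/3}$, which is at least $3p_ip_jp_k$ because $p_ip_jp_k\le1/27$.

Let $e_2,e_3$ be the elementary symmetric polynomials of $p$. By the AM–GM inequality and $\sum_ip_i^2=1-2e_2$, the left side is at least $1+(2^\nu-4)(e_2+3e_3)$. Finally, $\sum_ip_i^3=1-3e_2+3e_3$, so $\sum_ip_i(1-p_i)^2=e_2+3e_3$. ∎

*Proof of Theorem 4.1.* The vertices of the simplex give $\inf H_S\le v^*\le\ell^*(S)\le\ell_0$. Consider any $(\theta,s)$, and let $b=\sum_{j\in\overline S}\|\beta_j\|$. If $b=0$ or $\ell(\beta)>\ell_0$, then $H_S\ge v^*$. Otherwise, put

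$$p_j=\|\beta_j\|/b,\qquad\Psi=\sum_{j:\,p_j>0}p_j^2/s_j^{2r},$$

so that $H_S\ge\ell(\beta)+\frac\lambda2b^2\Psi$. Hölder's inequality and Lemma 4.2, with $\nu=2r+1$, give

$$\Psi\ge\Big(\sum_jp_j^{2/\nu}\Big)^\nu\ge1+\frac{4L}{\lambda_r}\sum_jp_j(1-p_j)^2.\tag{8}$$

For $p_i>0$, form $\beta^{(i)}$ by replacing $\beta_i$ with $\beta_i/p_i$ and zeroing the other unselected blocks. This preserves $\|\cdot\|_1$, so $\beta^{(i)}\in B$. Also,

$$\sum_ip_i\beta^{(i)}=\beta,\qquad\|\beta^{(i)}_i\|=b,\qquad\|\beta^{(i)}-\beta\|_1=2b(1-p_i).$$

Average (2) over these points. The linear terms cancel, leaving

$$\sum_ip_iv_i\le\ell(\beta)+\frac\lambda2b^2+2Lb^2\sum_ip_i(1-p_i)^2.$$

Together with (8), this yields

$$H_S\ge\sum_ip_iv_i+\frac{\lambda-\lambda_r}2\,b^2(\Psi-1)\ge v^*.\tag{9}$$

This proves the first claim. If $v^*=\ell^*(S)$, all $v_i$ are equal and the second claim is immediate.

Otherwise, take any sequence with $H_S\to v^*$. Eventually $\ell(\beta)\le\ell_0$. Zeroing the unselected blocks and using (2) and (3) gives

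$$\ell^*(S)\le H_S+\sqrt{2L\Delta}\,b+Lb^2/2,$$

so $b$ stays bounded away from zero. By (9), $\Psi\to1$ and $\sum_ip_iv_i\to v^*$. Along any subsequence on which $p$ converges, (8) forces the limit to be a vertex $i$, and then $v_i=v^*$. Since $p_i^2/s_i^{2r}\le\Psi$, we also have $s_i\to1$. Hence no minimizing sequence gives its largest attention to a suboptimal index infinitely often, and the required $\eta$ exists. ∎

As $\lambda\to0$, each $v_i$ tends to $\ell^*(S\cup\{i\})$. So for small enough $\lambda$ and a suitable $r=O(\log(L/\lambda))$, the selected feature maximizes the unpenalized marginal gain. For every $\lambda>\lambda_r$, the guarantee of OMP holds with no loss.

**Corollary 4.3.** *Assume (4), and that the infima defining $\ell^*(S)$ and $v_i$ are attained. Then $T$ selections made as in Theorem 4.1 give*

$$\ell^*(S_T)-\mathrm{OPT}_k\le e^{-\mu T/(Lk)}\big(\ell^*(\varnothing)-\mathrm{OPT}_k\big).$$

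**Proposition 4.4.** *Let $L=1$ and $0<\lambda<\lambda_r$. There is a least squares instance with three features on which OMP and forward selection, with any ridge penalty, choose feature 3 first. No sufficiently accurate minimizer of $H_\varnothing$ gives feature 3 the largest attention.*

Both proofs are in Appendix B. Theorem 1.3 is the case $r=1$ of Theorem 4.1 and Proposition 4.4, since scaling the loss scales $L$ and $\lambda$ together.

## 5 Conclusion

Keeping the softmax leads to a more general theory of Sequential Attention than removing it. With decayed logits, the algorithm follows OMP on smooth nonconvex models, apart from an optimally bounded number of rounds. With free logits, its objective is an exact relaxation of ridge-penalized forward selection above a sharp threshold.

Several questions remain. Section 3 assumes exact stationary points, and it would be useful to have iteration bounds for stochastic training. Section 4 concerns nearly global minimizers and does not show how to find them faster than by trying each candidate. Finally, our smoothness assumptions exclude ReLU activations.

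## A Missing proofs from Section 3

### A.1 Proof of Proposition 3.3

Let $\psi(x)=x-\frac45\sin x$ and

$$\ell(\beta)=\tfrac12(\psi(\beta_1)-\pi)^2+\tfrac12(\beta_2-1)^2.$$

The sublevel sets are bounded, the minimum is zero, and $\psi'\ge1/5$ gives the gradient inequality. Since $\nabla\ell(0)=(-\pi/5,-1)$, OMP selects feature 2.

By the AM–GM inequality, a minimizer of the linear variant has $w_j^2=|\beta_j|$, where $\beta$ minimizes $\ell(\beta)+\lambda\|\beta\|_1$. Thus $\beta_2=\max\{1-\lambda,0\}$, which settles the case $\lambda\ge1$.

For $\lambda<1$, the choice $\beta_1=\pi$ costs $\lambda\pi<\pi$. Any $|\beta_1|\le1$ costs at least $\frac12(\pi-\psi(1))^2>3.9$. Hence $|\beta_1|>1>\beta_2$. ∎

### A.2 Proof of Corollary 3.7

Consider a diffuse round $t$, and let $z$ be the trained model with its unselected blocks zeroed. We first show that $V_t\le\ell(z)$.

Since $xe^x\ge x$ and the logits sum to zero, $\sum_js_jw_j\ge0$. By (5),

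$$\|w\|^2=\sum_jw_ja_j-A\sum_js_jw_j\le A/4.$$

So $V_t\le\ell(\beta)+\frac58\lambda A$. Stationarity gives $\langle g,z-\beta\rangle=\lambda A$, and Cauchy–Schwarz gives $b^2\le\|s\|^2A\le\delta\lambda A/L$. As $\delta\le2/15$, inequality (2) yields

$$\ell(z)\ge\ell(\beta)+(1-\delta/2)\lambda A\ge V_t.$$

Put $R_t=\max\{V_t-\mathrm{OPT}_k,0\}$. Condition (4) and the gradient bounds of Theorem 3.5 now give

$$2\mu R_t\le k'\gamma^2,\qquad k'=k(1+\delta)^2+T\delta^2.\tag{10}$$

For convex $\ell$, we instead take $z\in E_S$ with $\ell(z)\le\ell^*(S)+\epsilon$. Convexity gives $\ell(z)\ge\ell(\beta)+\lambda A\ge V_t$. If a minimizer exists, we use it, and (10) holds without $T\delta^2$ because its gradient vanishes on $S\cup\{0\}$. If none exists, let $z$ minimize $\ell+\frac\tau2\|\cdot-\beta\|^2$ on $E_S$. Then the blocks in $S\cup\{0\}$ contribute at most zero to $\langle D,\beta-z\rangle$, so the bound $\max_j\|D_j\|\le Lb$ still holds. As $\tau\to0$, we have $\ell(z)\to\ell^*(S)$, so the gradient on these blocks tends to zero. Again (10) holds without $T\delta^2$.

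Next, take the weights after step 3 and zero the blocks that remain unselected. The result $z'\in E_{S_{t+1}}$ lies in $B$. By (7),

$$\|z'-\beta\|_1\le(1+\delta)\gamma/L,\qquad\langle g,z'-\beta\rangle\le-(1-\delta)\gamma^2/L.$$

By (2) and (6), both $\ell^*(S_{t+1})$ and $V_{t+1}$ are at most $V_t-(1-5\delta)\gamma^2/(2L)$. By (10), both exceed $\mathrm{OPT}_k$ by at most $e^{-c}R_t$, where

$$c=\frac{(1-5\delta)\mu}{Lk'}\ge\frac{(1-7\delta)\mu}{L(k+T\delta^2)}.$$

The term $T\delta^2$ is absent in the convex case. Concentrated rounds do not increase $R_t$, and at least $T-\lfloor N\rfloor$ rounds are diffuse. Iterate up to the last diffuse round, and use that $\ell^*$ is nonincreasing in $S$. If there is no diffuse round, then $T\le\lfloor N\rfloor$ and the claim is trivial. ∎

### A.3 Proof of Theorem 3.8

We may assume $K=\lfloor(1-\varepsilon)N\rfloor\ge1$, so $N>1$. Since $\omega e^\omega\ge\sqrt{10m}$, we have $\omega\to\infty$ and $N\le m/(10\omega^2)=o(d)$, uniformly in $\lambda$.

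**The instance.** Put

$$\alpha=\varepsilon^2/100,\quad\sigma=\sqrt{1-\alpha^2},\quad p=\sqrt{(1+\varepsilon/2)/N},\quad q=\sqrt\alpha\,p,\quad J=\lfloor N\rfloor+2.$$

Take orthonormal vectors $u,u_1,\dots,u_K,f_1,\dots,f_J$. The *planted* columns are $u$ and $\sigma u+\alpha u_j$ for $j\le K$. The *decoy* columns are the $f_j$. Fill the remaining columns with new orthonormal vectors. Let

$$y=2q\,u+p\sum_ju_j+q\sum_jf_j+y',$$

where $y'$ is orthogonal to all columns. The first three terms have total squared norm at most $(1+\varepsilon/2)(1-\varepsilon+7\alpha)\le1$. So we can choose $y'$ to make $\|y\|=1$. An unselected decoy always has correlation $q$.

Call $S$ *partial* if it contains some but not all planted columns.

**Claim 1.** *If $S$ is partial, every unselected planted column has correlation at most $2\alpha p\le\varepsilon q$. One of them, $X_i$, has correlation at least $(1-2\alpha)\alpha p$ and satisfies $\|P_S^\perp X_i\|\le\alpha$.*

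If $u$ is selected, each missing planted column projects to $\alpha u_j$ and has correlation $\alpha p$.

Otherwise, let $I$ index the selected planted columns, and let $t=|I|\ge1$. Within the span of $u$ and $\{u_j\}_{j\in I}$, their orthogonal complement is spanned by

$$\zeta=\alpha u-\sigma\sum_{j\in I}u_j,\qquad\|\zeta\|^2=\alpha^2+\sigma^2t\in[1,t].$$

So $\|P_S^\perp u\|=\alpha/\|\zeta\|\le\alpha$. Using $2q\le p$, we get

$$-\langle u,P_S^\perp y\rangle=\frac{\alpha(\sigma tp-2\alpha q)}{\alpha^2+\sigma^2t}\in\big[(\sigma-\alpha)\alpha p,\ \alpha p/\sigma\big].$$

Each other missing planted column has inner product $\sigma\langle u,P_S^\perp y\rangle+\alpha p\in[0,\alpha p]$ with the residual. Since $\sigma\ge1-\alpha$, the claim follows with $X_i=u$.

**Claim 2.** *If $S$ is partial, the round is concentrated.*

Give $X_i$ a coefficient of magnitude $p/\alpha$ with the better sign, and refit $S$. By Claim 1, the loss falls below $\ell^*(S)$ by at least $(1-4\alpha)p^2/2$.

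To realize these weights, set $w_i=\ln(d/\sqrt N)$ and all other logits to zero. Then $s_i\ge1/(2\sqrt N)$, so $\theta_i^2\le6/\alpha^2$. Also, $d/\sqrt N=(d/m)\,\omega^2e^\omega$, so $w_i=(1+o(1))\omega$. Since $\lambda\omega^2=1/N$,

$$\min F_S\le\ell^*(S)-(1-4\alpha)\frac{p^2}2+\frac{1+o(1)}{2N}.$$

Suppose a minimizer were diffuse. All correlations are at most $q$, so the proof of Theorem 3.5 gives $\gamma\le q/(1-\delta)$ and $b\le\delta\gamma\le q$. Convexity at the least squares fit on $S$ then gives

$$\min F_S\ge\ell(\beta)\ge\ell^*(S)-qb\ge\ell^*(S)-\alpha p^2.$$

The two bounds force $(1-6\alpha)(1+\varepsilon/2)\le1+o(1)$. The left side is at least $1+0.4\varepsilon$, a contradiction for large $d$.

**Counting rounds.** While no planted column is selected, $u$ has correlation $2q$. A diffuse round achieves at least $1-2\delta>1/2$ times the largest correlation, so it selects a planted column. By Claim 2, at most one round is therefore diffuse before all planted columns are selected.

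By Theorem 3.5, all of them are selected within $\lfloor N\rfloor+1\le T$ rounds. A decoy remains available throughout these rounds. By Claim 1, each of the last $K$ planted selections has correlation at most $\varepsilon q$. ∎

## B Missing proofs from Section 4

### B.1 Proof of Corollary 4.3

Let $z$ minimize $\ell$ on $E_S$. Put $\gamma=\max_{j\in\overline S}\|\nabla_j\ell(z)\|$ and $\Gamma=\ell^*(S)-v^*$. A gradient step of size $1/(L+\lambda)$ on the best block gives

$$\Gamma\ge\frac{\gamma^2}{2(L+\lambda)}.$$

Let $i$ be the selected index, let $\beta$ attain $v_i=v^*$, and put $x=\|\beta_i\|$. Then $\nabla_i\ell(\beta)=-\lambda\beta_i$. Zeroing block $i$ and using (2) gives

$$\ell^*(S)\le\ell(\beta)+\lambda x^2+Lx^2/2,$$

that is, $\Gamma\le(L+\lambda)x^2/2$. A gradient step of size $1/L$ on block $i$ gives

$$\ell^*(S\cup\{i\})\le v^*-\frac\lambda2x^2-\frac{\lambda^2x^2}{2L}\le v^*-\frac\lambda L\Gamma.$$

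The true marginal gain is thus at least $(1+\lambda/L)\Gamma\ge\gamma^2/(2L)$. By (4), this is at least $\frac\mu{Lk}(\ell^*(S)-\mathrm{OPT}_k)$. Iterating proves the bound. ∎

### B.2 Proof of Proposition 4.4

Take orthonormal $y_1,y_2,u,u'$, a small $\alpha>0$, and $\tau$ slightly above 1. Let $y=(y_1+y_2)/\sqrt2$ and

$$X_{1},X_2=\alpha y_1\pm\sqrt{1-\alpha^2}\,u,\qquad X_3=\tau\alpha y_2+\sqrt{1-\tau^2\alpha^2}\,u'.$$

The correlations are $c,c,\tau c$ with $c=\alpha/\sqrt2$, so both greedy rules choose feature 3.

Measure the gain $\frac12-\min_\theta H_\varnothing(\theta,s)$ in units of $c^2/(2\lambda)$. Put $x_j=s_j^{2r}$ and $\kappa=2^{1-2r}=\lambda_r/(1+\lambda_r)$. At $s=(\frac12,\frac12,0)$, the best choice of $\beta_1=\beta_2$ gains $2\lambda/(2\alpha^2+\lambda4^r)$. This tends to $\kappa$ as $\alpha\to0$.

For general $s$, note that $X_3$ is orthogonal to $X_1$ and $X_2$. Dropping the term $\frac12\|\beta_1X_1+\beta_2X_2\|^2$ from the loss bounds the gain by

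$$x_1+x_2+\tau^2\frac{\lambda x_3}{\lambda+x_3}.\tag{11}$$

We claim that, at $\tau=1$ and $\lambda=\lambda_r$, expression (11) is at most $\kappa$ whenever $s_3$ is the largest entry. If $s_3\le1/2$, it is at most $\sum_js_j^{2r}\le\kappa$. If $s_3>1/2$, then $x_1+x_2\le(1-s_3)^{2r}$, and

$$(1-s_3)^{2r}(x_3+\lambda_r)\le\kappa^2s_3(1-s_3)+\kappa\lambda_r(1-s_3)\le\kappa\lambda_r(1-s_3^2)\le\kappa\lambda_r(1-x_3).$$

The claim follows from the identity

$$\kappa-\frac{\lambda_rx_3}{\lambda_r+x_3}=\frac{\kappa\lambda_r(1-x_3)}{\lambda_r+x_3}.$$

On the compact set where $s_3$ is largest, $x_3>0$, so (11) is strictly increasing in $\lambda$. For $\lambda<\lambda_r$ and $\tau$ close to 1, its maximum on this set is therefore below $\kappa$, by a margin independent of $\alpha$. For small $\alpha$, every such $s$ is bounded away from optimal. ∎
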